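# SA-CROP: A Conservative Reward with a Sharp Performance Bound for Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based offline reinforcement learning (RL) must keep its planner from exploiting estimation errors. CROP does so by lowering the estimated reward once, before planning. This paper studies a variant, SA-CROP, whose penalty is inversely proportional to the state-action count. In tabular discounted problems, we prove a performance lower bound against every comparator policy. It holds at all sample sizes, has explicit constants, and depends on the size of the problem only through the comparator's summed density ratio. A matching converse shows that no algorithm has a smaller leading constant, and the penalty weight can be selected from the data without changing this constant. We also determine the exact asymptotic sample complexity under single-policy concentrability $C\ge2$. With $S$ states, $A$ actions, effective horizon $H$ and accuracy $\Delta=o(H)$, it is $(1+o(1))H^3SC\log\min\{A,HC\}/(2\Delta^2)$ as $\min\{S,A,HC\}\to\infty$.

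## I. Introduction

Offline RL produces a policy from a fixed log of transitions. A model-based learner fits an environment model to the log and plans in it. The planner is drawn to poorly sampled actions that happen to look good, so some conservatism is needed.

CROP, due to H. Li et al. [1], subtracts from the estimated reward a term inversely proportional to the behavior probability of the action. Its main result [1, Theorem IV.4] bounds the learned return below by the behavior return, plus a model advantage, minus an error. That error is quadratic in the horizon, involves $L_1$ transition errors, and depends on the coverage of the learned policy. Algorithms with value-dependent penalties have stronger guarantees [2], which match the lower bounds up to constants and logarithmic factors.

We show that a reward penalty fixed before planning can be optimal even in its logarithm and leading constant. The contributions are as follows.

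1. Let $K$ bound the sum of the density ratios between a comparator and the data. With $N$ samples and probability at least $1-2\delta$, the discounted return of SA-CROP is below the comparator's by at most
$$\sqrt{\frac{H^3K}{N}}\left(\sqrt{\tfrac12\log\tfrac{4HK}{\delta}}+3\sqrt{\log\tfrac{2e}{\delta}}\right).$$
2. The leading term is exactly minimax as $K\to\infty$, and it is attained without knowing $K$. The best worst-case success probability jumps from 0 to 1 at an explicit sample size.
3. We find the corresponding threshold for the standard concentrability class. SA-CROP reaches it when $A\ge HC$ and $\log S=o(\log HC)$. An exponential-time procedure reaches it without these two conditions.

Section II covers earlier work and Section III fixes notation. Section IV contains the algorithm and its analysis, and Section V compares it with CROP. Sections VI and VII give limitations and conclusions. The appendix treats the exponential-time procedure.

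## II. Related Work

**Model-free offline RL:** CQL [3] penalizes the Q-function and has a safe improvement bound of the kind adapted in [1]. For contextual bandits, Wang et al. [4] analyze an additive inverse-propensity penalty. Their pseudo-loss is a one-step analogue of our summed ratio, which also appears in [5].

**Model-based offline RL:** Rashidinejad et al. [6] introduced the single-policy concentrability framework and proved a sample lower bound of order $H^3SC/\Delta^2$ for $C\ge2$. G. Li et al. [2] matched it up to logarithms, under a weaker clipped coefficient, using a Bernstein penalty. These are the closest results to ours. With a generative model, where every pair can be sampled, Zurek and Chen [7] obtained the sample complexity up to constant factors.

Several ingredients come from earlier work. Lee and Oh [8] showed that an inverse-count bonus suffices for near-minimax online regret, because optimism need only hold up to a controlled offset. We use the pessimistic version of this idea. Exponential utilities were linked to such bonuses in [9]. Fixing the value of one state to decouple its samples is due to Agarwal et al. [10]. Our net-free form of that argument serves the same purpose as the residual bracketing of [7], and we claim no priority for it. The converse uses the classical change-of-measure method of channel coding. The appendix builds on replay without replacement [11], [12].

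The present results differ from [2] and [6] in three respects:

- The upper and lower bounds agree up to a factor $1+o(1)$. In particular, the lower bound gains an unbounded logarithmic factor.
- The optimal horizon dependence is obtained with a penalty that uses no value or variance estimates.
- The performance bound has no $\log S$, $\log A$ or $\log N$, and it allows stochastic comparators.

## III. Preliminaries

A Markov decision process (MDP) has $S$ states, $A$ actions, a known initial law $\mu_0$ and a discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A pair $z=(s,a)$ generates a reward $R\in[0,1]$ and a next state $s'$ from an unknown joint law, with expectation $\mathbb E_z$.

Values are normalized to $[0,1]$: $v^\pi=(1-\gamma)V^\pi$ and $J(\pi)=\mathbb E_{\mu_0}v^\pi$. A normalized error $\varepsilon$ is thus an error $\Delta=H\varepsilon$ in discounted return. The occupancy $d^\pi(z)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(z_t=z)$ satisfies, for every function $w$ of the state,
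$$J(\pi)=\sum_zd^\pi(z)\mathbb E_zR,\qquad \mathbb E_{\mu_0}w=H\sum_zd^\pi(z)\,[w(s)-\gamma\mathbb E_zw(s')].\tag{1}$$

For a data distribution $\nu$ on pairs, define (with $0/0=0$)
$$C_\pi=\max_z\frac{d^\pi(z)}{\nu(z)},\qquad K_\pi=\sum_z\frac{d^\pi(z)}{\nu(z)}\ge1 .$$
A deterministic policy has $K_\pi\le SC_\pi$.

Let $\mathrm{kl}(q\|p)$ be the Bernoulli relative entropy. Hoeffding's inequality [13] states that an average of $k$ i.i.d. $[0,1]$ variables with mean $p$ is at least $q>p$ with probability at most $e^{-k\,\mathrm{kl}(q\|p)}$. For $q>p$ we also have $\mathrm{kl}(q\|p)\ge\max\{2,\frac1{2q}\}(q-p)^2$. The best bound in terms of the difference alone is
$$\psi(\varepsilon)=\min_{0<p\le1-\varepsilon}\mathrm{kl}(p+\varepsilon\|p),\qquad 2\varepsilon^2\le\psi(\varepsilon)\le\varepsilon\log\tfrac{1+\varepsilon}{1-\varepsilon}.$$
The upper estimate takes $p=(1-\varepsilon)/2$. Hence $\psi(\varepsilon)\sim2\varepsilon^2$ as $\varepsilon\to0$. For $\theta>0$, set
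$$g_\theta(x)=\frac{e^{\theta x}-1}{e^\theta-1},\quad \phi_\theta(p)=\log(1-p+pe^\theta),\quad \omega(\theta)=\max_{p\in[0,1]}\Big[\frac{\phi_\theta(p)}\theta-p\Big].$$

**Lemma III.1.**

(a) *For $x\in[0,1]$, $0\le x-g_\theta(x)\le\omega(\theta)\le\theta/8$. The function $\omega$ is nondecreasing.*

(b) *For $p,q\in[0,1]$, $\mathrm{kl}(q\|p)\ge\theta\,[q-p-\omega(\theta)]$.*

(c) *For $0<\varepsilon\le\varepsilon_0<1$, the minimum defining $\psi(\varepsilon)$ is attained with $0<p<q=p+\varepsilon<1$. The number $\theta_\varepsilon=\log\frac{q(1-p)}{p(1-q)}$ satisfies*
$$\omega(\theta_\varepsilon)=\varepsilon-\psi(\varepsilon)/\theta_\varepsilon,\qquad\sqrt{2\psi(\varepsilon)}\le\theta_\varepsilon\le c_0\sqrt{\psi(\varepsilon)},$$
*where $c_0$ depends only on $\varepsilon_0$.*

*Proof.* The function $g_\theta$ is convex, fixes 0 and 1, and has inverse $\phi_\theta/\theta$. Together with Hoeffding's lemma and the monotonicity of power means, this gives (a). Part (b) follows from $\mathrm{kl}(q\|p)\ge\theta q-\phi_\theta(p)$.

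For (c), the derivative of $p\mapsto\mathrm{kl}(p+\varepsilon\|p)$ is $\log\frac{q(1-p)}{p(1-q)}-\frac{\varepsilon}{p(1-p)}$. It tends to $-\infty$ at the left endpoint and to $+\infty$ at the right. The minimizer is therefore interior, and $\theta=\theta_\varepsilon$ satisfies $\theta=\frac\varepsilon{p(1-p)}=\phi_\theta'(p)$. By concavity of $\phi_\theta$, this $p$ attains $\omega(\theta)$. Thus
$$\psi(\varepsilon)=\theta q-\phi_\theta(p)=\theta[\varepsilon-\omega(\theta)].$$
This gives $\theta\ge\psi/\varepsilon\ge\sqrt{2\psi}$ and $\omega(\theta)\le\varepsilon\le\varepsilon_0$. Since $\omega$ tends to 1 at infinity, $\theta$ is bounded in terms of $\varepsilon_0$. On a bounded interval, taking $p=1/2$ gives $\omega(\theta)\ge\theta^{-1}\log\cosh(\theta/2)\ge c\theta$ for some $c>0$. So $\theta\le\varepsilon/c\le\sqrt\psi/c$. ∎

## IV. Method

### A. Model training with a state-action penalty

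The dataset is $\{(z_i,R_i,s_i')\}_{i\le N}$ with $N\ge2$. Let $n(z)$ be the number of samples at $z$, and let $\hat{\mathbb E}_z$ average over them. CROP pushes down the rewards of random actions at states drawn from the data. SA-CROP instead pushes equally on every observed pair, using the loss
$$\sum_{i=1}^N[\hat r(z_i)-R_i]^2+2\beta\sum_{z:\,n(z)\ge1}\hat r(z).$$
The minimizer is $\hat r(z)=\hat{\mathbb E}_zR-\beta/n(z)$. When all states are equally frequent, this is the CROP reward with $\beta$ rescaled. Transitions are estimated by their empirical frequencies.

### B. Implementation

The model contains the observed pairs and, in each state, a stopping action of value zero. Write $\lambda=(1-\gamma)\beta$ and $Y_v=(1-\gamma)R+\gamma v(s')$. The normalized optimal value $\hat v$ of the model solves
$$\hat v(s)=\max\Big\{0,\max_{a:\,n(s,a)\ge1}\hat q(s,a)\Big\},\qquad \hat q(z)=\hat{\mathbb E}_zY_{\hat v}-\frac\lambda{n(z)}.\tag{2}$$
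The right side defines a $\gamma$-contraction of $[0,1]^S$ in the sup norm. The solution is therefore unique, and any exact MDP planner finds it. The policy $\hat\pi_\lambda$ is greedy where $\hat v(s)>0$ and arbitrary elsewhere. Put $\hat J_\lambda=\mathbb E_{\mu_0}\hat v$.

Choosing $\beta$ without online evaluation is left as future work in [1]. The following rule needs only a confidence level.

> **Algorithm 1: SA-CROP with offline selection.** Input: the data and $\delta\in(0,1)$.
>
> 1. For $j=1,\dots,\lceil4\log^2N\rceil$, set $\theta_j=\sqrt{e^{\sqrt j}/N}$ and $\lambda_j=[\sqrt j+\log(j^2/\delta)]/\theta_j$.
> 2. Solve (2) for each $\lambda_j$.
> 3. Return the policy $\hat\pi=\hat\pi_{\lambda_j}$ with the largest score $\hat J_{\lambda_j}-\omega(\theta_j)$.

### C. Theoretical analysis

We use the sampling model of [2], [6].

**Assumption IV.1.** The samples are i.i.d., with $z_i\sim\nu$ and $(R_i,s_i')$ generated by the MDP at $z_i$.

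We call $(z_1,\dots,z_N)$ the *design*. For $\theta\ne0$, let $\mathcal E_z^\theta(v)=\theta^{-1}\log\mathbb E_ze^{\theta Y_v}$. The first lemma handles the dependence of $\hat v$ on the samples.

**Lemma IV.2.** *Fix $\lambda,\theta,\eta>0$ and $t\ge0$. Conditionally on the design, every $z=(s,a)$ with $n=n(z)\ge1$ satisfies*
$$\Pr\big[\hat q(z)=\hat v(s)>\mathcal E_z^\theta(\hat v)\big]\le\min\{e^{-\lambda\theta},e^{-2\lambda^2/n}\},\tag{3}$$
$$\Pr\big[\hat v(s)<\mathcal E_z^{-\eta}(\hat v)-(\lambda+t/\eta)/n\big]\le e^{-t}.\tag{4}$$

*Proof.* Condition also on all samples at states other than $s$. For $u\in[0,1]$, let $v_u$ solve (2) with the equation at $s$ replaced by $v_u(s)=u$. This family is now deterministic. By contraction, $\|v_u-v_{u'}\|_\infty\le|u-u'|$. By uniqueness, $\hat v=v_{\hat u}$ for $\hat u=\hat v(s)$.

The function $F(u)=\hat{\mathbb E}_zY_{v_u}-\lambda/n$ is $\gamma$-Lipschitz, so $F(u)-u$ is strictly decreasing. Moreover, $F(\hat u)=\hat q(z)\le\hat u$.

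For (3), the map $G(u)=\mathcal E_z^\theta(v_u)$ is a deterministic $\gamma$-contraction of $[0,1]$. Let $u^*$ be its fixed point and put $Y=Y_{v_{u^*}}$. On the event in (3), $G(\hat u)<\hat u$, so $u^*<\hat u$. Since $F(\hat u)=\hat u$, we get $F(u^*)>u^*=G(u^*)$, that is,
$$\hat{\mathbb E}_zY>\theta^{-1}\log\mathbb E_ze^{\theta Y}+\lambda/n .$$
The left side averages $n$ i.i.d. $[0,1]$ variables. Markov's inequality for $\exp(n\theta\hat{\mathbb E}_zY)$ gives the bound $e^{-\lambda\theta}$. By Jensen's inequality the right side is at least $\mathbb E_zY+\lambda/n$, so Hoeffding's inequality gives $e^{-2\lambda^2/n}$.

For (4), use instead $G(u)=[\mathcal E_z^{-\eta}(v_u)-(\lambda+t/\eta)/n]_+$, and define $u^*$ and $Y$ in the same way. On the event in (4), $G(\hat u)>\hat u$, so $u^*>\hat u\ge0$. The positive part is therefore inactive at $u^*$, and $F(u^*)<u^*=G(u^*)$. This reads
$$\hat{\mathbb E}_zY<-\eta^{-1}\log\mathbb E_ze^{-\eta Y}-t/(\eta n).$$
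Markov's inequality for $\exp(-n\eta\hat{\mathbb E}_zY)$ gives $e^{-t}$. ∎

The next result shows that the model value is conservative up to an offset that does not accumulate over the horizon.

**Theorem IV.3.** *Let $\lambda,\theta>0$ with $\ell=\lambda\theta\ge1$. With probability at least $1-\frac{N\theta^2}{2\ell}e^{-\ell}$,*
$$v^{\hat\pi_\lambda}(s)\ge\hat v(s)-\omega(\theta)\quad\text{for all }s .$$

*Proof.* For $y>0$ we have $\min\{e^{-\ell},e^{-y}\}\le(\ell/y)e^{-\ell}$. This is clear for $y\le\ell$, and for $y>\ell$ it holds because $ye^{-y}$ decreases on $[1,\infty)$. The bound in (3) is thus at most $n(z)\ell e^{-\ell}/(2\lambda^2)$. Since $\sum_zn(z)=N$, the union of the events in (3) has at most the stated failure probability.

Outside this union, $\hat v(s)\le\mathcal E_z^\theta(\hat v)$ for $z=(s,\hat\pi_\lambda(s))$ and every $s$. The case $\hat v(s)=0$ is trivial. Put $w=g_\theta\circ\hat v$. The function $g_\theta(x)$ is increasing, affine in $e^{\theta x}$, convex, and at most $x$ on $[0,1]$. Hence
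$$w(s)\le\mathbb E_zg_\theta(Y_{\hat v})\le(1-\gamma)\mathbb E_zR+\gamma\mathbb E_zw(s').$$
Iterating gives $w\le v^{\hat\pi_\lambda}$, and Lemma III.1(a) gives $w\ge\hat v-\omega(\theta)$. ∎

Conservatism is useful only if well-covered policies keep their value. The following theorem bounds the loss, with coefficient exactly one on the penalty.

**Theorem IV.4.** *Fix $\lambda>0$, $\delta\in(0,1)$ and any policy $\pi$. Put $m=HK_\pi$ and $\iota=\log(2e/\delta)$. With probability at least $1-\delta$,*
$$\hat J_\lambda\ge J(\pi)-\frac{\lambda m}N-3\sqrt{\frac{m\iota}N}.$$

*Proof.* Assume $m<\infty$ and fix $\eta>0$. Let $\kappa=\eta/(1-e^{-\eta})\le e^{\eta/2}$ and $b(z)=[\mathcal E_z^{-\eta}(\hat v)-\hat v(s)]_+\in[0,1]$.

**Step 1: Sum the residuals along $\pi$.** Define
$$f(x)=1-g_\eta(1-x)=\frac{1-e^{-\eta x}}{1-e^{-\eta}}.$$
On $[0,1]$ it is increasing, concave and $\kappa$-Lipschitz, and $x\le f(x)\le x+\eta/8$. For $w=f\circ\hat v$ and every pair $z$,
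$$w(s)+\kappa b(z)\ge f\big(\mathcal E_z^{-\eta}(\hat v)\big)=\mathbb E_zf(Y_{\hat v})\ge(1-\gamma)\mathbb E_zR+\gamma\mathbb E_zw(s').$$
By (1),
$$D:=J(\pi)-\hat J_\lambda-\eta/8\le\kappa H\sum_zd^\pi(z)b(z).\tag{5}$$

**Step 2: Bound one residual.** Let $t\ge0$. By (4), $n(z)b(z)\le\lambda+t/\eta$ except with probability $e^{-t}$. This is trivial when $n(z)=0$. The count is binomial, so $\mathbb Ee^{-\eta n(z)}\le e^{-\eta N\nu(z)/\kappa}$. Hence $N\nu(z)\le\kappa[n(z)+t/\eta]$ except with probability $e^{-t}$.

Since $b\le1$, these two inequalities imply $N\nu(z)b(z)\le\kappa(\lambda+2t/\eta)$. Therefore
$$\xi_z=\frac\eta2\Big[\frac{N\nu(z)b(z)}\kappa-\lambda\Big]_+\quad\text{satisfies}\quad\Pr(\xi_z>t)\le2e^{-t}.$$

**Step 3: Average the residuals.** Let $\bar\xi$ be the convex combination of the $\xi_z$ with weights $d^\pi(z)/(\nu(z)K_\pi)$. By convexity, whatever the dependence among the $\xi_z$,
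$$\Pr(\bar\xi>t+1)\le\mathbb E(\bar\xi-t)_+\le2e^{-t}.$$
So $\bar\xi\le\iota$ with probability at least $1-\delta$. On this event, (5) gives $D\le e^\eta(\lambda+2\iota/\eta)m/N$. Because $D\le1$, we have $D\le e^{-\eta}D+\eta$. It follows that
$$J(\pi)-\hat J_\lambda\le\frac{\lambda m}N+\frac{9\eta}8+\frac{2\iota m}{\eta N}.$$
Take $\eta=\frac43\sqrt{m\iota/N}$. ∎

Combining the two theorems gives the performance lower bound.

**Theorem IV.5.** *Fix $\delta\in(0,1)$ and any policy $\pi$, and let $\iota=\log(2e/\delta)$.*

(a) *Let $K\ge K_\pi$, $\ell=\log(4HK/\delta)$ and $\lambda=\sqrt{N\ell/(8HK)}$. With probability at least $1-2\delta$,*
$$J(\hat\pi_\lambda)\ge J(\pi)-\sqrt{\frac{HK\ell}{2N}}-3\sqrt{\frac{HK\iota}N}.\tag{6}$$

(b) *Fix $\theta>0$ with $e\le N\theta^2\le N^2$, and put $y=\log(N\theta^2)$. With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$J(\hat\pi)\ge J(\pi)-\omega(\theta)-\frac{HK_\pi}{N\theta}\Big(y+6\log\frac{2y}\delta\Big)-3\sqrt{\frac{HK_\pi\iota}N}.\tag{7}$$

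*Proof.* For (a), take $\theta=\ell/\lambda$. Then $N\theta^2=8HK\ell$, so Theorem IV.3 fails with probability at most $\delta$. Apply Theorem IV.4, and use $\omega(\theta)\le\theta/8=\lambda HK/N=\sqrt{HK\ell/(8N)}$.

For (b), Theorem IV.3 fails at $(\lambda_j,\theta_j)$ with probability at most $\delta/(2j^2)$. These probabilities sum to less than $\delta$. If none fails, $J(\hat\pi)$ is at least every score $\hat J_{\lambda_j}-\omega(\theta_j)$.

The index $j=\lfloor y^2\rfloor$ lies in the grid, and $1\le\theta/\theta_j\le e^{1/(4\sqrt j)}\le1+0.3/\sqrt j$. Hence $\omega(\theta_j)\le\omega(\theta)$ and
$$\theta\lambda_j\le y+0.3+1.3\log(y^4/\delta)\le y+6\log(2y/\delta).$$
Apply Theorem IV.4 to the deterministic value $\lambda_j$. ∎

To state optimality, consider two classes of instances, each instance being an MDP with a data distribution:

- $\mathcal M_\Sigma(K,\gamma)$ contains the instances of any finite size that have an optimal policy $\pi^*$ with $K_{\pi^*}\le K$.
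- $\mathcal M_\infty(S,A,C,\gamma)$ contains the instances with $S$ states and $A$ actions that have a deterministic stationary optimal policy with $C_{\pi^*}\le C$.

A learner *succeeds* if $J(\pi^*)-J(\hat\pi)\le\varepsilon$. Along a sequence of parameters, call $N_0$ a *sharp threshold* if two statements hold for every fixed $\alpha\in(0,1)$. With $N\ge(1+\alpha)N_0$, some learner has worst-case success probability tending to 1. With $N\le(1-\alpha)N_0$, every learner has worst-case success probability tending to 0.

**Theorem IV.6.** *Fix $\varepsilon_0<1$. Let $\gamma\in[0,1)$ and $\varepsilon\in(0,\varepsilon_0]$ vary arbitrarily.*

(a) *As $K\to\infty$, the class $\mathcal M_\Sigma$ has the sharp threshold*
$$N_\Sigma=\frac{HK\log(HK)}{\psi(\varepsilon)}.$$
*For fixed $\alpha,\delta$, large $K$ and $N\ge(1+\alpha)N_\Sigma$, Algorithm 1 succeeds with probability at least $1-2\delta$, without knowing $K$ or $\varepsilon$.*

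(b) *As $\min\{S,A,HC\}\to\infty$ with $C\ge2$, the class $\mathcal M_\infty$ has the sharp threshold*
$$N_\infty=\frac{HSC\log\min\{A,HC\}}{\psi(\varepsilon)}.$$

*Proof.* Achievability in (b) is proved in Appendix A.

**Step 1: Achievability in (a).** Write $m=HK$, $\psi=\psi(\varepsilon)$, $\theta=\theta_\varepsilon$ and $N=mx/\psi$, so that $x\ge(1+\alpha)\log m$. By Lemma III.1(c), $2mx\le N\theta^2\le c_0^2mx$. Also $\theta$ is bounded and $N\to\infty$, so (7) eventually applies. It bounds the loss by
$$\varepsilon-\frac\psi\theta\left[1-\frac{y+6\log(2y/\delta)}x-3c_0\sqrt{\frac\iota x}\right],\qquad y\le\log(c_0^2mx).$$
The bracket is at least $\alpha/(1+\alpha)-o(1)$, which is eventually positive. Letting $\delta$ decrease slowly makes the success probability tend to 1.

**Step 2: A hard family.** Let $\varepsilon_1=(1+\tau)\varepsilon$, where the constant $\tau>0$ is small enough that $\varepsilon_1\le(1+\varepsilon_0)/2$. Take $p,q,\theta_1$ from Lemma III.1(c) at $\varepsilon_1$, with $c_0$ chosen for this larger range, and put $\psi_1=\psi(\varepsilon_1)$. By Lemma III.1(b) and (c),
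$$\psi(\varepsilon)\ge\theta_1[\varepsilon-\omega(\theta_1)]=\psi_1-\tau\varepsilon\theta_1\ge(1-c_0\tau)\psi_1 .$$
We can therefore fix $\tau$ so that $\psi_1\le(1+\alpha)\psi(\varepsilon)$.

For (a), set $S_0=1$, $h=H(K-4)$ and $A=M=\lfloor h/2\rfloor$. For (b), set $S_0=S-2$, $h=HC$ and $M=\min\{A,\lfloor h/2\rfloor\}$. In both cases $M\to\infty$, and the claimed threshold is $(1+o(1))S_0h\log M/\psi(\varepsilon)$.

The initial law is uniform on $S_0$ decision states. Two absorbing states $o_0,o_1$ pay 0 and 1. Each decision state $s$ has a hidden action $a_s\in\{1,\dots,M\}$. An action at $s$ draws a Bernoulli reward $R$, with mean $q$ for $a_s$ and $p$ otherwise, and moves to $o_R$.

The distribution $\nu$ gives mass $1/(S_0h)$ to each of the first $M$ actions at each decision state. The remaining mass is at least $1/2$ and is split between $(o_0,1)$ and $(o_1,1)$ in proportions $1-q$ and $q$. The optimal policy that plays action 1 at $o_0,o_1$ has density ratio $h/H$ at each $(s,a_s)$ and at most 2 at the absorbing pairs. Every instance thus belongs to the required class.

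**Step 3: The converse.** Draw the $a_s$ independently and uniformly. The loss is $\varepsilon_1(1-W)$, where $W=S_0^{-1}\sum_s\hat\pi(a_s|s)$. Success requires $W\ge\tau/(1+\tau)$. By Markov's inequality, it suffices to show $\mathbb EW\to0$.

Fix $s$ and the hidden actions at the other states. Let $P_a$ be the data law when $a_s=a$, and let $P_0$ be the law when all actions at $s$ have mean $p$. Then
$$\Lambda_a=\log\frac{dP_a}{dP_0}=\sum_i\mathbf 1\{z_i=(s,a)\}\,[\theta_1R_i-\phi_{\theta_1}(p)].$$
Under $P_a$, its mean is $x=N\psi_1/(S_0h)$. Each bracket has absolute value at most $\theta_1$, so its variance is at most $N\theta_1^2/(S_0h)\le c_0^2x$.

If $N$ is at most $1-\alpha$ times the threshold, then $x\le(1-\alpha^2+o(1))\log M$. Put $t=(1-\alpha^2/2)\log M$. Splitting on $\{\Lambda_a>t\}$ and using Chebyshev's inequality,
$$\frac1M\sum_{a\le M}\mathbb E_{P_a}\hat\pi(a|s)\le\frac{c_0^2x}{(t-x)^2}+\frac{e^t}M\sum_{a\le M}\mathbb E_{P_0}\hat\pi(a|s)\le\frac{c_0^2x}{(t-x)^2}+M^{-\alpha^2/2}\to0 .$$
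Averaging over $s$ and the other hidden actions gives $\mathbb EW\to0$. ∎

When $\varepsilon\to0$, the equation $N=N_\Sigma$ gives $\varepsilon\sim\sqrt{HK\log(HK)/(2N)}$. This is exactly the leading term of (6).

## V. Analytical Comparison

### A. Why the state count is needed

The original tabular reward is $\hat{\mathbb E}_zR-\beta/(A\bar\pi(a|s))$, where $\bar\pi$ is the empirical behavior policy. It cannot satisfy (6) under any choice of $\beta$.

To see this, take $\gamma=1/2$ and $N\ge4$. At the initial state $s_0$, actions 1 and 2 pay zero and lead to absorbing states $s_1$ and $s_2$. State $s_1$ pays $3/4$, and $s_2$ pays a Bernoulli$(1/2)$ reward. Let $\nu$ give the pairs $(s_0,1),(s_0,2),(s_1,1),(s_2,1)$ masses $\frac14,\frac14,\frac12-\frac1N,\frac1N$. Always playing action 1 is optimal and has $K_\pi\le4$.

With probability tending to $1/(4e)$, all four pairs are observed, $s_2$ is sampled exactly once with reward 1, and $n(s_0,2)\ge n(s_0,1)$. The route through $s_2$ then has larger empirical reward and no larger penalty. CROP selects it for every $\beta\ge0$ and loses $1/8$. By (6), SA-CROP loses $O(N^{-1/2})$ at any fixed confidence level.

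### B. Size of the bounds

Suppose $\nu$ is the occupancy of a behavior policy. That policy has $K_\pi\le SA$, so (6) gives safe improvement with error $O\big(H^{3/2}\sqrt{SA\log(4HSA/\delta)/N}\big)$ in discounted return. With balanced state counts and the usual $L_1$ concentration constant of order $\sqrt S$, the transition terms in [1] are of order at least $H^2S\sqrt{A/N}$.

The clipped coefficient of [2] is $C_{\rm clip}=\max_z\min\{d^{\pi^*}(z),1/S\}/\nu(z)$. Each density ratio is at most $C_{\rm clip}(1+Sd^{\pi^*}(z))$, so $K_{\pi^*}\le2SC_{\rm clip}$ for deterministic $\pi^*$. Thus (6) also yields the discounted rate of [2], with the single logarithm $\log(8HSC_{\rm clip}/\delta)$.

## VI. Discussion

Since $\mathcal M_\infty(S,A,C,\gamma)\subseteq\mathcal M_\Sigma(SC,\gamma)$, Algorithm 1 needs at most $(1+o(1))HSC\log(HSC)/\psi(\varepsilon)$ samples on the standard class. This matches $N_\infty$ when $A\ge HC$ and $\log S=o(\log HC)$. We do not know a polynomial-time method that reaches $N_\infty$ in every regime.

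Theorem IV.5 is a finite-sample statement, whereas the optimality of its constant is asymptotic at fixed confidence. The last term of (6) is smaller than the leading term only by a factor of order $\sqrt{\log(HK)}$, so it matters at practical sizes.

The analysis concerns independent transitions and the exact tabular model. Both parts of that model have closed forms, so the fitting errors $\epsilon_r,\epsilon_T$ of [1] are zero. No claim is made about neural models.

## VII. Conclusion

With state-action counts in place of action frequencies, the conservative reward of CROP competes with every covered policy. Its performance bound has the exact minimax leading constant under summed coverage, even when the penalty weight is selected offline. Under standard single-policy concentrability, the sample complexity has an explicit sharp threshold as well.

## Appendix A. Reaching the Threshold under Single-Policy Concentrability

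Write $L=\log\min\{A,HC\}\ge1$, $\psi=\psi(\varepsilon)$ and $\theta=\theta_\varepsilon$. Fix $\alpha\in(0,1)$ and set
$$k=\lceil(1+\alpha)SL/\psi\rceil,\qquad N=\lceil(1+\alpha)HCk\rceil\le3HCk .$$
Then $N=((1+\alpha)^2+o(1))N_\infty$. Since $\alpha$ is arbitrary and extra data can be discarded, it suffices to succeed with these $N$ samples.

**The procedure.** The *level* of a pair $z$ is the least integer $j\ge0$ with $n(z)\ge4^{-j}k/(SL)$. Unobserved pairs have infinite level. Draw $k$ independent walkers. Each starts from $\mu_0$ and finishes after each step with probability $1-\gamma$. The same starting states and finishing coins are used for all policies.

To evaluate a deterministic stationary policy $\pi$, mark all samples unread and run phases $j=0,1,\dots$ up to the largest finite level. In phase $j$, take the unfinished walkers in turn. Advance each one as long as its pair $(s,\pi(s))$ has level at most $j$ and has an unread sample. A step reads the next such sample and moves to its next state. A walker that finishes scores the reward of its last step.

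Let $X_j(\pi)$ be the total score in phase $j$ divided by $k$. Return a policy $\hat\pi$ maximizing $X(\pi)=\sum_jX_j(\pi)$.

**Step 1: Couple with true episodes.** Fix $\pi$ and condition on the design. Each sample read is a fresh draw from the MDP. The procedure therefore has the same law as one in which the walkers follow $k$ independent true episodes, with at most $n(z)$ steps allowed at each $z$. The last reward $Z_i$ of episode $i$ has mean $J(\pi)$.

Define the level of an episode as the largest level among its pairs, and let
$$p_j(\pi)=\mathbb E\big[Z_1\mathbf 1\{\text{episode 1 has level }j\}\big].$$
Then $\sum_jp_j\le J(\pi)$. A walker blocked at an exhausted pair never moves again. A walker finishing in phase $j$ has therefore read a sample of level $j$ and none of higher level. Consequently, $X_j$ is at most an average of $k$ i.i.d. $[0,1]$ variables with mean $p_j$.

The policy uses at most $S$ pairs, and a pair of level $j\ge1$ has fewer than $4^{1-j}k/(SL)$ samples. Hence
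$$X_j\le4^{1-j}/L\qquad(j\ge1).\tag{8}$$

**Step 2: Bound all overestimates.** Both $X_j$ and $p_j$ depend on $\pi$ only through the set of its pairs of level at most $j$. The number of pairs with such a level is at most $\min\{SA,4^jNSL/k\}\le3\cdot4^jSLe^L$. A policy selects at most one of them per state. By the arithmetic-geometric mean inequality, there are at most $(4^{j+1}Le^L)^S$ possible sets.

Put $t_j=S[L+\log L+3(j+1)]$, and apply Hoeffding's inequality with a union bound. Except with probability $\sum_{j\ge0}(4e^{-3})^{S(j+1)}=o(1)$, all $\pi$ and $j$ with $X_j>p_j$ satisfy $\mathrm{kl}(X_j\|p_j)\le t_j/k$. On this event, Lemma III.1 gives
$$X_0-p_0\le\omega(\theta)+\frac{t_0}{k\theta}\le\varepsilon-\frac\psi\theta\Big(\frac\alpha{1+\alpha}-o(1)\Big).$$
For $j\ge1$ we have $t_j\le8jSL$, so (8) gives
$$\sum_{j\ge1}(X_j-p_j)\le\sum_{j\ge1}\sqrt{2X_jt_j/k}\le16\sqrt{S/k}\le16\sqrt{\psi/L}.$$
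Since $\psi/\theta\ge\sqrt\psi/c_0$ and $L\to\infty$, with probability tending to 1,
$$X(\pi)\le J(\pi)+\varepsilon-\frac{\alpha\sqrt\psi}{3c_0}\quad\text{for all }\pi.\tag{9}$$

**Step 3: Count the blocked walkers of $\pi^*$.** Fix $z=(s,\pi^*(s))$. Let $\rho_z$ be the probability that a true episode reaches $s$. Let $e_z\ge1-\gamma$ be the probability that an episode at $s$ finishes without returning to it. The expected number of visits is $Hd^{\pi^*}(z)=\rho_z/e_z$.

Represent the walkers as follows. Draw each initial segment, up to its first arrival at $s$ or its finish. Independently draw a list of i.i.d. excursions from $s$, each ending at a return or a finish. Whenever a walker takes a step at $z$, it receives the next excursion on the list. By the Markov property, this leaves the law of the procedure unchanged.

Let $I$ count the initial segments that reach $s$. Let $O$ count the nonreturning excursions among the first $n(z)$. Unconditionally, $I\sim\mathrm{Bin}(k,\rho_z)$ and $O\sim\mathrm{Bin}(N,\nu(z)e_z)$ are independent. Coverage gives $\mathbb EO\ge(1+\alpha)\mathbb EI$.

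Let $U_z$ count the walkers left at $z$ after the last phase. If $U_z>0$, all $n(z)$ excursions were handed out. The $O$ nonreturning ones went to distinct walkers among the $I$ arrivals, and none of those walkers is left at $z$. Thus $U_z\le(I-O)_+$.

If $\rho_z=0$, then $U_z=0$. Otherwise, apply $x_+\le(x+u)^2/(4u)$ with $u=\mathbb EO-\mathbb EI>0$ to get
$$\mathbb EU_z\le\frac{\operatorname{Var}(I-O)}{4u}\le\frac{\mathbb EI+\mathbb EO}{4(\mathbb EO-\mathbb EI)}\le\frac{2+\alpha}{4\alpha}\le\frac1\alpha .$$

**Step 4: Combine.** In the coupling of Step 1,
$$X(\pi^*)\ge\frac1k\sum_iZ_i-\frac1k\sum_zU_z .$$
The first term has mean $J(\pi^*)$ and variance at most $1/k\le\psi/(SL)$. The second has mean at most $S/(\alpha k)\le\psi/(\alpha L)$. As $\psi$ is bounded and $L\to\infty$, the Chebyshev and Markov inequalities give
$$X(\pi^*)\ge J(\pi^*)-\frac{\alpha\sqrt\psi}{3c_0}$$
with probability tending to 1. Together with (9) and $X(\hat\pi)\ge X(\pi^*)$, this yields $J(\hat\pi)\ge J(\pi^*)-\varepsilon$. All estimates are uniform over $\mathcal M_\infty$, which completes the proof of Theorem IV.6(b). ∎
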